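# The Limits of Symmetry Breaking in Shallow Linear Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A balancing regularizer reduces the symmetry of a shallow linear network with $r$ hidden units from all invertible matrices to the orthogonal ones. It keeps the optimal predictor, creates no spurious local minima, and keeps the negative curvature at saddle points bounded away from zero. We ask how much further any regularizer can go. Let $d>r$ be the smaller of the input and output sizes. If $d\ge 2r$, it can go no further: for every label matrix, any regularizer with these properties leaves a set of minimizers of at least the dimension left by balancing. Finitely many minimizers can be achieved exactly when $r=1$ or $(r,d)$ is $(3,4)$ or $(7,8)$; the last two cases use quaternions and octonions. If the saddles need only be strict, finitely many minimizers can always be achieved, and for $2\le r\le d-2$ their least worst-case number is $\Theta(r(d-r))$.

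## 1 Introduction

Many different weights of a neural network compute the same function. In a linear network with one hidden layer of size $r$, the pairs $(W_1,W_2)$ and $(K^{-1}W_1,W_2K)$ give the same predictor for every invertible $r\times r$ matrix $K$. The minimizers of the training loss therefore form an unbounded continuum, and the data do not determine the hidden features.

One line of research shows that the landscape is nevertheless well behaved. For the squared loss, every critical point is a global minimum or a strict saddle [1, 6, 20]. Zhu, Soudry, Eldar and Wakin [20] prove this for all labels by adding a data-dependent version of the balancing regularizer of [18]. The role of their regularizer is to shrink the set of critical points without changing the optimal predictor. It leaves only the orthogonal matrices $K$, so that the minimizers typically have dimension $r(r-1)/2$ instead of $r^2$. They also bound the curvature at every saddle in terms of a single singular value gap.

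A second line of research tries to remove the remaining rotations, in order to identify the features or obtain a nonsingular Hessian [2, 4, 9, 10]. These results change the optimal predictor or require distinct singular values. Two of the methods are also known to be badly conditioned [2]. It is natural to ask whether a better regularizer could keep all the guarantees of [20] and leave fewer minimizers.

In this paper we answer this question for arbitrary regularizers, including those that depend on the labels. We show that the regularizer of [20] is optimal for every label matrix when the hidden layer is at most half as wide as both outer layers. We then find all bottleneck architectures in which the rotations can be removed completely. Finally, we determine up to a constant factor how many minimizers must remain if the curvature bound is given up. Table 1 compares these results with earlier ones.

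**Table 1.** Global minimizers left by a regularizer when the optimal predictor is unique and has rank $r$. Here $d>r$ is the smaller outer layer size. "Benign" and "uniformly benign" are defined in Section 2.

| result | regularizer | condition | minimizers |
|---|---|---|---|
| [20] | balancing (uniformly benign) | none | dimension $r(r-1)/2$ |
| [8] | weight decay | autoencoder; predictor changes | orthogonal symmetry remains |
| [2, 10] | nested dropout | autoencoder; distinct eigenvalues | ordered principal directions |
| Theorem 2 | any uniformly benign | $d\ge2r$ | dimension $\ge r(r-1)/2$ |
| Theorem 3 | best uniformly benign | none | finite iff $r=1$ or $(r,d)=(3,4),(7,8)$ |
| Theorem 4 | best benign | $2\le r\le d-2$ | $\Theta(r(d-r))$ in the worst case |

The obstruction is topological. Related obstructions prevent continuous gauge fixing in Yang–Mills theory [13] and continuous canonicalization of point clouds [5].

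Section 2 defines the classes of regularizers that we study. Section 3 states the results and relates them to earlier work. Section 4 proves them, using three lemmas that are established in the appendices.

## 2 Preliminaries

### 2.1 Notation

The inputs $X\in\mathbb R^{d_0\times N}$ are fixed and have full row rank, with reduced SVD $X=U\Sigma V^\top$. The labels are $Y\in\mathbb R^{d_2\times N}$. The weights are $Z=(W_1,W_2)\in\mathbb R^{r\times d_0}\times\mathbb R^{d_2\times r}$, and the loss is
$$f_Y(Z)=\tfrac12\|W_2W_1X-Y\|_F^2 .$$
We set $d=\min(d_0,d_2)$ and assume $1\le r<d$ throughout.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the singular values of $YV$. We call $Y$ **regular** if $\lambda_r>\lambda_{r+1}$. By the Eckart–Young theorem, this holds exactly when the optimal product $W_2W_1$ is unique and has rank $r$.

We write $\mathrm{St}(m,k)$ for the manifold of $m\times k$ matrices with orthonormal columns. For a matrix $A$ of full row rank, $\mathrm{gs}(A)$ is the result of applying Gram–Schmidt to its rows. Dimension means Hausdorff dimension.

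### 2.2 Benign regularizers

A regularizer is a function $R(Z;Y)$, which may depend on $X$ in any way. Put $G_Y=f_Y+R(\cdot\,;Y)$, and let $\mathcal X_R(Y)$ be the set of global minimizers of $G_Y$. The **excess** of a point is $\mathcal E(Z,Y)=G_Y(Z)-\min G_Y$.

**Definition 1 (Admissible).** $R$ is admissible if:

- (a) $R$, $\nabla_ZR$ and $\nabla_Z^2R$ exist and are jointly continuous in $(Z,Y)$;
- (b) $G_Y(Z)\to\infty$ as $\|Z\|\to\infty$, uniformly for $Y$ in compact sets;
- (c) every point of $\mathcal X_R(Y)$ minimizes $f_Y$.

By (a) and (b), $\mathcal E$ is continuous, and $\{(Z,Y):Y\in\mathcal K,\ \mathcal E\le c\}$ is compact whenever $\mathcal K$ is compact.

**Definition 2 (Benign).** An admissible $R$ is benign if, for every $Y$, each critical point of $G_Y$ outside $\mathcal X_R(Y)$ is a strict saddle, meaning that $\lambda_{\min}(\nabla^2G_Y)<0$ there.

**Definition 3 (Uniformly benign).** A benign $R$ is uniformly benign if every compact set $\mathcal K$ of regular labels has a $\gamma>0$ such that $\lambda_{\min}(\nabla^2G_Y)\le-\gamma$ at all these saddles, for all $Y\in\mathcal K$.

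These definitions abstract the following known result.

**Theorem 1** ([20, Theorem 2 and Lemma 2]). *For $\mu>0$, the regularizer*
$$\rho(Z)=\tfrac\mu4\|W_2^\top W_2-W_1XX^\top W_1^\top\|_F^2$$
*does not change the minimum value of $f_Y$, and every non-optimal critical point of $f_Y+\rho$ is a strict saddle. For regular $Y$, these saddles satisfy*
$$\lambda_{\min}\big(\nabla^2(f_Y+\rho)\big)\le-\frac{2(\lambda_r-\lambda_{r+1})}{1+\|\Sigma^{-1}\|_F^2}.$$

Condition (b) for $\rho$ follows by taking $A=W_2$ and $B=W_1X$ in the identity
$$\|A^\top A\|_F^2+\|BB^\top\|_F^2=\|A^\top A-BB^\top\|_F^2+2\|AB\|_F^2. \tag{1}$$
Hence $\rho$ is uniformly benign. For regular $Y$, the set $\mathcal X_\rho(Y)$ is a copy of $O(r)$.

## 3 Symmetry Breaking in Shallow Linear Networks

### 3.1 Main results

Our first result says that no uniformly benign regularizer improves on $\rho$, even for a single label matrix.

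**Theorem 2.** *Let $d\ge2r$ and let $R$ be uniformly benign. Then, for every $Y$,*
$$\dim\mathcal X_R(Y)\ge\dim\mathcal X_\rho(Y).$$
*In particular, $\dim\mathcal X_R(Y)\ge r(r-1)/2$ for every regular $Y$.*

For example, add to $\rho$ the squared off-diagonal entries of $W_2^\top W_2$. This decorrelation penalty is admissible, and it leaves finitely many minimizers when the $\lambda_i$ are distinct. For $d\ge 2r\ge4$, it therefore cannot be uniformly benign. By Theorem 2, no redesign of the penalty can repair this.

Some condition on the sizes is needed in Theorem 2. The next result lists all the cases in which the continuous symmetry can be removed.

**Theorem 3.** *The following are equivalent:*

- *(i) some uniformly benign regularizer has finitely many global minimizers for at least one regular $Y$;*
- *(ii) some benign regularizer makes $\nabla^2G_Y$ positive definite at every global minimizer, for every regular $Y$;*
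- *(iii) $r=1$, or $(r,d)=(3,4)$, or $(r,d)=(7,8)$.*

*Under (iii), there is a $C^\infty$ uniformly benign regularizer, independent of $Y$, that leaves exactly two global minimizers $\pm Z$ for every regular $Y$. The Hessian is positive definite at both.*

We next drop uniformity and keep only the absence of spurious minima and the strictness of saddles. The minimizers can then be made finite in number, but their number must grow with the size of the network.

**Theorem 4.** *Let $r\ge2$.*

- *(i) For every benign $R$, there is a label matrix $Y$ that the network fits exactly, with $\lambda_1=\dots=\lambda_r=1$, such that*
$$|\mathcal X_R(Y)|>\Big\lfloor\frac r2\Big\rfloor\Big\lfloor\frac{d-r}2\Big\rfloor .$$
- *(ii) There is a $C^\infty$ benign regularizer, independent of $Y$, such that $|\mathcal X_R(Y)|\le2r(d-r)+2$ for every regular $Y$.*

For $r\le d-2$, the bound in (i) is at least $r(d-r)/9$, so the two bounds agree up to a constant factor. In particular, when $d$ is large compared with $r\ge2$, no benign regularizer identifies the hidden units up to signs and permutations for all regular labels.

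Losing uniformity has an algorithmic cost.

**Corollary 1.** *Let $R$ be benign. Suppose either that $d\ge2r$ and $\dim\mathcal X_R(Y)<\dim\mathcal X_\rho(Y)$ for some $Y$, or that Theorem 3(iii) fails and $\mathcal X_R(Y)$ is finite for some regular $Y$. Then there is a compact set $\mathcal K$ of regular labels on which gradient flow has no common linear rate. Precisely, for every $c>0$ there are $Y\in\mathcal K$ and $C>0$ such that the flow $Z_t$ from a standard Gaussian initialization satisfies*
$$\mathbb E\,\mathcal E(Z_t,Y)\ge Ce^{-ct}\qquad\text{for all }t\ge0 .$$

### 3.2 Connection to previous work on symmetry breaking

For linear autoencoders, Kunin et al. [8] show that weight decay leaves an orthogonal symmetry. Oftadeh et al. [10] and Bao et al. [2] remove it when the leading eigenvalues are distinct. The closest lower bounds that we know are in [2], and they concern the Hessian condition numbers of two particular objectives. Our bounds cover every regularizer that preserves the predictor and the landscape guarantees.

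Generic weighted $\ell_2$ penalties can isolate critical points for a fixed data set [4, 9]. They move the optimal predictor, so they are not admissible.

The closest topological work in machine learning is that of Dym, Lawrence and Siegel [5]. They prove that one cannot continuously select a representative from each rotation orbit of point clouds. They also rule out finite unweighted frames for $SO(2)$. Those statements do not yield ours, since a regularizer may select many points, or a continuum, in a way that changes with $Y$. Indeed, Theorem 4(ii) shows that a benign finite selection exists.

We borrow several ideas. Comparing the topology of a symmetry group with that of the space on which it acts is Singer's approach to the Gribov ambiguity [13]. The covering argument in Theorem 4(i) follows Schwarz [12] and Smale [14]. Theorem 4(ii) uses a theorem of Tuffley [19] and the principle behind Earnshaw's theorem in electrostatics. Our constructions set the imbalance between the layers equal to the identity, a configuration studied for gradient flow in [17].

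## 4 Proof of Main Results

As in [20], replace $W_1$ by $W_1U\Sigma$ and $Y$ by $YV$, holding $Y(I-VV^\top)$ fixed. This changes $f_Y$ by a constant and changes curvature bounds by factors that depend only on $X$. Transposition exchanges the two layers. In the proofs of Theorems 2–4 we may therefore assume that
$$X=I,\qquad d=d_2\le d_0 .$$

### 4.1 Proof of Theorem 2

Call an admissible $R$ **separated** if every compact set $\mathcal K$ of regular labels has an $\epsilon_0>0$ such that no critical point of $G_Y$, with $Y\in\mathcal K$, satisfies $0<\mathcal E\le\epsilon_0$.

If separation fails, then by compactness there are non-optimal critical points $(Z_j,Y_j)$ converging to some $(Z,Y)$ with $Y$ regular and $Z\in\mathcal X_R(Y)$. For uniformly benign $R$, the limiting Hessian would have a negative eigenvalue, which is impossible at a minimizer. Under Theorem 3(ii), the Hessians at $Z_j$ would eventually be positive definite, which is impossible at strict saddles. So $R$ is separated in both cases.

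The following lemma transfers topology from $SO(r)$ to the set of minimizers. It is proved in Appendix A.

**Lemma 1.** *Let $R$ be separated and $Y$ regular, and let $P\in\mathrm{St}(d,r)$ span the column space of the optimal product. Let $T$ be a compact metric space and $c:T\to SO(r)$ a continuous map such that $t\mapsto\begin{bmatrix}c(t)\\0\end{bmatrix}$ is null-homotopic in $\mathrm{St}(d,r)$.*

*Then, for every open $\mathcal U\supset\mathcal X_R(Y)$, there are a continuous map $z=(W_1,W_2):T\to\mathcal U$ and a matrix $K\in GL(r)$ such that $t\mapsto P^\top W_2(t)$ takes values in $GL(r)$ and is homotopic there to $t\mapsto c(t)K$.*

**Regular labels.** Put $\pi(Z)=\mathrm{gs}(P^\top W_2)\in O(r)$. This is defined near $\mathcal X_R(Y)$ by condition (c). We claim that
$$\pi(\mathcal X_R(Y))\ \text{contains a connected component of }O(r). \tag{2}$$

Suppose instead that it misses a point $O_+$ of one component and a point $O_-$ of the other. Let $\mathcal U$ be the open set on which $\pi$ is defined and differs from $O_\pm$. Take $T=SO(r)$ and $c(Q)=Q$. Since $d\ge2r$, the matrices
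$$\begin{bmatrix}\sin\theta\;Q\\ \cos\theta\;I_r\\0\end{bmatrix},\qquad0\le\theta\le\pi/2,$$
give the null-homotopy required by Lemma 1.

Join the resulting $K$ to an orthogonal matrix $K_0$ within $GL(r)$. Then $\pi\circ z$ is homotopic to $Q\mapsto QK_0$, which is a diffeomorphism of $SO(r)$ onto a component of $O(r)$. So $\pi\circ z$ has degree one modulo two and maps onto that component. This contradicts the choice of $\mathcal U$ and proves (2).

**Arbitrary labels.** Let $k=\min(r,\operatorname{rank}Y)$. If $k=0$, then $\mathcal X_\rho(Y)=\{0\}$ and there is nothing to prove. Otherwise the optimal products form a compact manifold $\mathcal M$ of rank-$k$ matrices. It is a Grassmannian if $\lambda_r=\lambda_{r+1}>0$, and a point in all other cases.

If $M=P\Lambda Q^\top$ is a reduced SVD, the factorizations of $M$ with $\rho=0$ are
$$W_2=P\Lambda^{1/2}O,\qquad W_1=O^\top\Lambda^{1/2}Q^\top,\qquad O^\top\in\mathrm{St}(r,k).$$
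Thus $\mathcal X_\rho(Y)$ is a smooth bundle over $\mathcal M$, and
$$\dim\mathcal X_\rho(Y)=\dim\mathcal M+\dim\mathrm{St}(r,k). \tag{3}$$

Fix $M\in\mathcal M$ and any orthonormal basis $P$ of its column space. We approximate $Y$ by regular labels $Y_j$.

- If $k=r$, set $Y_j=Y+M/j$.
- If $k<r$, set $Y_j=Y+P'Q'^\top/j$. Here $P'$ and $Q'$ have $r-k$ orthonormal columns, orthogonal to the column and row spaces of $Y$ respectively.

In both cases the optimal products of $Y_j$ converge to $M$. Their column spaces have the common basis $[P,P']$, where $P'$ is empty if $k=r$. After passing to a subsequence, (2) holds for this basis with the same component for all $j$.

For $O$ in that component, choose $Z_j\in\mathcal X_R(Y_j)$ with $\pi(Z_j)=O$. A subsequence converges to some $Z\in\mathcal X_R(Y)$ with $W_2W_1=M$. The matrix $P^\top W_2$ has rank $k$, because $P^\top M$ does. The first $k$ rows produced by Gram–Schmidt depend only on the first $k$ input rows. Hence $\mathrm{gs}(P^\top W_2)$ consists of the first $k$ rows of $O$. As $O$ varies, the transposes of these matrices fill a component of $\mathrm{St}(r,k)$.

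Finally, choose $P=P(M)$ smoothly on a nonempty open set $\mathcal M_0\subset\mathcal M$. On the $\sigma$-compact set of minimizers with product in $\mathcal M_0$, the map
$$Z\mapsto\Big(W_2W_1,\ \mathrm{gs}\big(P(W_2W_1)^\top W_2\big)^\top\Big)\in\mathcal M_0\times\mathrm{St}(r,k)$$
is locally Lipschitz. Its image has positive volume by Fubini's theorem. Locally Lipschitz maps do not increase dimension, so (3) completes the proof. ∎

### 4.2 Proof of Theorem 3

**Necessity of (iii).** Under either (i) or (ii), $R$ is separated and $\mathcal X_R(Y)$ is finite for some regular $Y$. In case (ii), finiteness holds because the set is compact and discrete.

Let $\mathcal U$ be a union of disjoint open balls around the minimizers, on which $P^\top W_2$ is invertible. If $T$ is connected, the map $z$ of Lemma 1 stays in one ball and is null-homotopic there. Hence $c$ is null-homotopic in $GL(r)$, and by Gram–Schmidt also in $SO(r)$. We have shown:

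> A map from a connected compact metric space to $SO(r)$ that is null-homotopic in $\mathrm{St}(d,r)$ is already null-homotopic in $SO(r)$.

Let $r\ge2$. If $d\ge r+2$, then $\mathrm{St}(d,r)$ is simply connected while $SO(r)$ is not [16]. This is a contradiction.

If $d=r+1$, then $\mathrm{St}(d,r)\cong SO(r+1)$ is the oriented orthonormal frame bundle of the sphere $S^r$. By the homotopy exact sequence, its clutching map $S^{r-1}\to SO(r)$ is null-homotopic in the total space. The clutching map is therefore null-homotopic in $SO(r)$, so $S^r$ is parallelizable. The only parallelizable spheres of positive dimension are $S^1$, $S^3$ and $S^7$ [3, 7]. Thus $r\in\{3,7\}$.

**Sufficiency of (iii).** We use a general construction. An **orbit** in $\mathrm{St}(d,r)$ is a set $F\cdot SO(r)$. The orthonormal bases of a given $r$-plane form two orbits. Call a $C^\infty$ function $h:\mathrm{St}(d,r)\to[0,1]$ a **gauge function** if:

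- (H1) $h$ has a zero on every orbit;
- (H2) for the restriction of $h$ to an orbit, each critical point with $h>0$ is a strict saddle;
- (H3) at each zero, the kernel of $\nabla^2h$ and the tangent space of the orbit together span the tangent space of $\mathrm{St}(d,r)$.

Fix a smooth $\chi\ge0$ with $\chi(0)>0$, $\chi=0$ on $[\frac12,\infty)$, and $|\chi'|\le\frac12$. Define
$$D=W_2^\top W_2-W_1W_1^\top-I,\qquad\beta=\|D\|_F^2,\qquad F=W_2(W_2^\top W_2)^{-1/2},$$
$$R_h(Z)=\beta+\chi(\beta)\,h(F). \tag{4}$$
If $\beta<1$, then $W_2^\top W_2\succeq I+D\succ0$, so $F$ is defined. Taking the second term to be zero for $\beta\ge1$ makes $R_h$ smooth everywhere.

**Lemma 2.** *For every gauge function $h$, the regularizer $R_h$ is benign. For regular $Y$, the map $Z\mapsto F$ is a bijection from $\mathcal X_{R_h}(Y)$ to the zeros of $h$ that span the column space of the optimal product.*

*Suppose also that each zero of $h$ is a nondegenerate minimum on its orbit. Then $R_h$ is uniformly benign, and $\nabla^2G_Y\succ0$ on $\mathcal X_{R_h}(Y)$ for regular $Y$.*

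Lemma 2 is proved in Appendix B. For $r=1$, the orbits are points and we take $h=0$.

For $(r,d)=(3,4)$ or $(7,8)$, identify $\mathbb R^d$ with the quaternions or the octonions, with imaginary units $i_1,\dots,i_r$. For a unit vector $x$, set
$$\phi(x)=[\,i_1x,\dots,i_rx\,].$$
The matrix $[x,\phi(x)]$ represents right multiplication by $x$. It is orthogonal, and it has determinant one because $S^r$ is connected. Every $F\in\mathrm{St}(d,r)$ has a unique $x$ with $[x,F]\in SO(d)$. Hence $(x,O)\mapsto\phi(x)O$ is a diffeomorphism from $S^r\times SO(r)$ to $\mathrm{St}(d,r)$. Define
$$h(\phi(x)O)=\frac{r-\operatorname{tr}O}{2r}.$$

The zero set is $\{O=I\}$, which gives (H1) and (H3). Each zero is nondegenerate on its orbit. The other critical points of the trace on $SO(r)$ are the symmetric matrices $O\ne I$. Each has a plane on which it acts as $-I$, and rotating in that plane increases the trace to second order. This gives (H2).

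The zeros spanning the hyperplane $x^\perp$ are $\pm\phi(x)$. Lemma 2 now yields (i), (ii) and the final assertion of the theorem. ∎

### 4.3 Proof of Theorem 4

**Part (i).** Let $\mathrm{Gr}$ be the Grassmannian of rank-$r$ orthogonal projections $\Pi$ of $\mathbb R^d$. Let $p_1\in H^4(\mathrm{Gr};\mathbb Q)$ be the first Pontryagin class of its tautological bundle. With $a=\lfloor r/2\rfloor$ and $b=\lfloor(d-r)/2\rfloor$, we have
$$p_1^{ab}\ne0. \tag{5}$$
To see this, restrict to the Grassmannian of $2a$-planes in $\mathbb R^{2a+2b}$. Its rational cohomology ring is
$$\mathbb Q[p_1,\dots,p_a,\bar p_1,\dots,\bar p_b]\big/\big((1+\textstyle\sum p_i)(1+\sum\bar p_j)=1\big)$$
(see [11]). This is also the ring of the Grassmannian of $a$-planes in $\mathbb C^{a+b}$, with $p_1$ corresponding to the first Chern class. Up to sign, that class is a Kähler class on a manifold of complex dimension $ab$, which gives (5).

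Associate with $\Pi$ the label matrix $[\Pi,0]$. Suppose that each of these labels has at most $n$ global minimizers. Let $\mathcal B_j\subset\mathrm{Gr}$ be the set on which there are exactly $j$.

Fix $\Pi\in\mathcal B_j$, and take arbitrarily small disjoint closed balls around its minimizers. For $\Pi'$ close to $\Pi$, compactness puts every global minimizer in one of the balls. Moreover, the minimum of the objective over each ball is attained in its interior. That point is a local minimum, and hence a global one. If $\Pi'\in\mathcal B_j$, each ball therefore contains exactly one minimizer. So the minimizers form a $j$-sheeted covering $\widetilde{\mathcal B}_j\to\mathcal B_j$.

At a minimizer, the columns of $W_2$ are a basis of the range of $\Pi$. Thus $\widetilde{\mathcal B}_j\to\mathrm{Gr}$ factors through $\mathrm{St}(d,r)$, over which the tautological bundle is trivial. Hence $p_1$ pulls back to zero on $\widetilde{\mathcal B}_j$. A finite covering is injective on rational Čech cohomology, by averaging over the sheets. So $p_1$ vanishes on $\mathcal B_j$.

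The Čech cohomology of a subset of a metric space is the direct limit of that of its open neighborhoods [15, §6.6]. Hence $p_1$ vanishes on an open set $\mathcal U_j\supset\mathcal B_j$ and lifts to $H^4(\mathrm{Gr},\mathcal U_j;\mathbb Q)$. The product of these $n$ lifts lies in
$$H^{4n}\big(\mathrm{Gr},\,\mathcal U_1\cup\dots\cup\mathcal U_n;\mathbb Q\big)=0 .$$
Thus $p_1^n=0$, and (5) forces $n>ab$.

**Part (ii).** We use the following lemma, which is proved in Appendix C.

**Lemma 3.** *For $2\le r<d$, there is a gauge function with at most $r(d-r)+1$ zeros on each orbit.*

Each $r$-plane corresponds to two orbits. By Lemma 2, the regularizer (4) built from this gauge function is benign and has at most $2r(d-r)+2$ minimizers for regular $Y$. ∎

### 4.4 Proof of Corollary 1

By Theorem 2 or 3, $R$ is not uniformly benign. Let $\mathcal K$ be a compact set on which Definition 3 fails. Let $m$ be the number of weights, and put $\omega=c/m$. Some $Y\in\mathcal K$ has a non-optimal critical point $Z^*$ with $\lambda_{\min}(\nabla^2G_Y(Z^*))>-\omega$.

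On a ball of some radius $\delta$ around $Z^*$, we have $\nabla^2G_Y\succeq-\omega I$, and the excess is bounded below by a positive constant. While the flow remains in this ball,
$$\|Z_t-Z^*\|\le e^{\omega t}\|Z_0-Z^*\|.$$
So every initialization within distance $\delta e^{-\omega t}$ of $Z^*$ stays in the ball until time $t$. These initializations have probability at least a constant times $e^{-m\omega t}=e^{-ct}$. ∎

## 5 Conclusion

When $d\ge2r$, no regularizer that keeps the guarantees of [20] leaves a lower-dimensional set of minimizers than balancing does. For $2\le r<d$, the continuous symmetry can be removed completely only in the quaternionic and octonionic cases. Without a uniform curvature bound, $\Theta(r(d-r))$ minimizers are necessary and sufficient for $2\le r\le d-2$.

These results concern guarantees that hold for all labels, and they do not exclude good behavior on typical data. Two questions remain open. One is the least achievable dimension when $r<d<2r$, outside the cases of Theorem 3(iii). The other is whether the regularizer of Theorem 4(ii), whose construction is not explicit, can be made efficiently computable.

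## Appendix A. Proof of Lemma 1

We deform a constant family of labels into $Y$, and follow near-minimizers along the deformation.

**The labels.** Let $M$ be the optimal product for $Y$. Extend $P$ to an orthogonal $d\times d$ matrix $L_2$. Extend $M^\top P$ to a $d_0\times d$ matrix $L_0$ of rank $d$. Choose a homotopy $H:T\times[0,1]\to\mathrm{St}(d,r)$ such that $H(\cdot,0)$ is constant and $H(t,s)=\begin{bmatrix}c(t)\\0\end{bmatrix}$ for $s\ge\frac12$. Define
$$M(t,s)=L_2H(t,s)H(t,s)^\top L_0^\top,$$
$$Y(t,s)=M(t,s)+\max(0,2s-1)\,(Y-M).$$
Each $M(t,s)$ has rank $r$, and $M(t,s)=M$ for $s\ge\frac12$. So every $Y(t,s)$ is regular, with optimal product $M(t,s)$. Also, $Y(\cdot,0)$ is constant and $Y(\cdot,1)=Y$. Let $\mathcal K$ be the compact set of these labels, and let $\epsilon_0$ be given by separation.

At a global minimizer for $Y(t,s)$, the matrix $W_2$ has the same column space as $L_2H(t,s)$. By compactness, we can choose $0<\epsilon\le\epsilon_0/2$ so small that $\mathcal E(Z,Y(t,s))\le2\epsilon$ implies
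$$H(t,s)^\top L_2^\top W_2\in GL(r),\qquad\text{and also }Z\in\mathcal U\text{ if }s=1. \tag{6}$$

**The near-minimizers.** Let $\Phi^\tau_Y$ denote the gradient flow of $G_Y$ for time $\tau$. By Definition 1, it exists for all $\tau\ge0$ and is jointly continuous in the time, the starting point and $Y$.

On the compact set $\{Y\in\mathcal K,\ \epsilon\le\mathcal E\le2\epsilon\}$, the gradient norm is at least some $\delta>0$. Flowing for time $\tau=\epsilon/\delta^2$ therefore takes any point of excess at most $2\epsilon$ to a point of excess at most $\epsilon$.

Take a closed ball containing every $Z$ that has excess at most $2\epsilon$ for some label in $\mathcal K$. By uniform continuity, there is an integer $m$ such that
$$|\mathcal E(Z,Y(t,s))-\mathcal E(Z,Y(t,s'))|\le\epsilon$$
for all $Z$ in this ball, all $t$, and $|s-s'|\le1/m$.

Let $Z(t,0)$ be one fixed global minimizer for $Y(\cdot,0)$. For $j=0,\dots,m-1$, define
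$$Z(t,s)=\Phi_{Y(t,s)}^{(ms-j)\tau}\big(Z(t,j/m)\big),\qquad j/m\le s\le(j+1)/m .$$
This map is continuous. By induction, its excess is at most $\epsilon$ at each $s=j/m$ and at most $2\epsilon$ in between.

**The homotopy.** By (6), the matrix $K(t,s)=H(t,s)^\top L_2^\top W_2(t,s)$ is invertible, and $z=Z(\cdot,1)$ maps into $\mathcal U$. The matrix $K=K(t,0)$ does not depend on $t$, while $K(t,1)=c(t)^\top P^\top W_2(t,1)$. Thus $c(t)K(t,s)$ is a homotopy in $GL(r)$ from $c(t)K$ to $P^\top W_2(t,1)$. ∎

## Appendix B. Proof of Lemma 2

**Admissibility.** Condition (a) is clear. Condition (b) follows from (1) and $R_h\ge\beta$.

The set $\{D=0\}$ is a manifold, because $W_2$ has full column rank there, which makes $D$ a submersion into the symmetric matrices. It is parametrized diffeomorphically by $(F,C)\in\mathrm{St}(d,r)\times\mathbb R^{r\times d_0}$ through
$$W_2=FS,\qquad W_1=S^{-1}C,\qquad S=\Big(\tfrac12I+\big(\tfrac14I+CC^\top\big)^{1/2}\Big)^{1/2}.$$
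Indeed, with $S=(W_2^\top W_2)^{1/2}$ and $C=SW_1$, the equation $D=0$ becomes $S^4-S^2=CC^\top$. In these coordinates,
$$G_Y=\tfrac12\|C-F^\top Y\|_F^2+\ell(F)+\chi(0)h(F), \tag{7}$$
where $\ell(F)=\frac12\|(I-FF^\top)Y\|_F^2$.

The function $\ell$ is constant on orbits, and $\min\ell=\min f_Y$. By (H1) and $R_h\ge0$, we get $\min G_Y=\min f_Y$. The minimizers are exactly the points with $D=0$, $C=F^\top Y$, $h(F)=0$ and $\ell(F)$ minimal. This proves (c) and the stated bijection.

**Critical points.** The loss $f_Y$ is constant along the curves $(e^{-tE}W_1,W_2e^{tE})$, for $E\in\mathbb R^{r\times r}$. At a critical point of $G_Y$, the derivative of $R_h$ along each of these curves therefore vanishes. We claim that $\dot\beta=0$ for every $E$.

This is immediate if $\beta\ge1$. If $\beta<1$, then
$$0=\big(1+\chi'(\beta)h\big)\dot\beta+\chi(\beta)\dot h .$$
For skew-symmetric $E$, we have $\dot\beta=0$ and $\dot F=FE$. So either $\chi(\beta)=0$, or $F$ is a critical point of $h$ on its orbit. For arbitrary $E$, the frame $F$ moves within its orbit, and hence $\chi(\beta)\dot h=0$ in both cases. Since $1+\chi'h\ge\frac12$, the claim follows.

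Taking $E=D$ gives
$$0=\dot\beta=4\|W_2D\|_F^2+4\|DW_1\|_F^2 .$$
Thus $W_2D=0$ and $DW_1=0$. The definition of $D$ then gives $D^2=-D$.

*Case i: $D\ne0$.* Here $\beta\ge1$, and there is a unit vector $\alpha$ with $D\alpha=-\alpha$. It satisfies $W_2\alpha=0$ and $\alpha^\top W_1=0$. Choose a unit vector $p$ with $W_2^\top p=0$. Replacing $W_2$ by $W_2+tp\alpha^\top$ leaves $f_Y$ unchanged and changes $\beta$ to $\beta-2t^2+t^4$. Hence $\lambda_{\min}(\nabla^2G_Y)\le-4$.

*Case ii: $D=0$.* The point is also critical for (7). So $C=F^\top Y$, and $F$ is critical for $\ell+\chi(0)h$. A direction of negative curvature for this function gives one for $G_Y$, by keeping $C=F^\top Y$. If $h(F)>0$, then (H2) supplies such a direction within the orbit.

If $h(F)=0$, then $F$ is critical for $\ell$, so $FF^\top$ commutes with $YY^\top$. If $\ell(F)$ is minimal, the point is a global minimizer. Otherwise $YY^\top$ has an eigenvector in the span of $F$ and an eigenvector with a larger eigenvalue orthogonal to that span. Rotating the first toward the second gives a tangent vector $v$ with $\nabla^2\ell[v,v]<0$.

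The orbit of $F$ consists of critical points of $\ell$, so its tangent space lies in $\ker\nabla^2\ell$. By (H3), we can add a vector from this tangent space to $v$ so that $v\in\ker\nabla^2h$. The resulting direction has negative curvature for $\ell+\chi(0)h$. Thus $R_h$ is benign.

**Nondegenerate zeros.** Let $Y$ be regular. At a global minimizer, the Hessians of $f_Y$, $\beta$ and $\chi(\beta)h$ are all positive semidefinite. A null vector of their sum has $\dot D=0$, so it is a tangent vector $(\dot F,\dot C)$ of $\{D=0\}$. It must then be null for each term of (7).

Since $\lambda_r>\lambda_{r+1}$, the kernel of $\nabla^2\ell$ is exactly the tangent space of the orbit. Nondegeneracy of $h$ on the orbit now gives $\dot F=0$, and the first term of (7) gives $\dot C=0$. Hence $\nabla^2G_Y\succ0$.

As shown in Section 4.1, this implies that $R_h$ is separated. Let $Y$ range over a compact set of regular labels. The non-optimal critical points in Case ii are bounded, because $C=F^\top Y$, and their excess is at least $\epsilon_0$. The corresponding pairs $(Z,Y)$ therefore form a compact set. On it, $\lambda_{\min}(\nabla^2G_Y)$ is continuous and negative, so it is bounded away from zero. Together with Case i, this shows that $R_h$ is uniformly benign. ∎

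## Appendix C. Proof of Lemma 3

**The zeros.** The space $\mathcal B$ of orbits is a closed manifold of dimension $n=r(d-r)$. Tuffley's theorem [19, Theorem 1] states that the space of nonempty subsets of size at most $k$ of a connected cell complex is $(k-2)$-connected.

Consider the bundle over $\mathcal B$ whose fiber at an orbit consists of its nonempty subsets of size at most $n+1$. The fiber is $(n-1)$-connected, so a section can be built cell by cell. We obtain sets $\mathcal S_b$ of at most $n+1$ points in each orbit $b$, continuous in the Hausdorff metric. Their union $\mathcal S$ is closed.

**A potential with poles at the zeros.** Each orbit is isometric to $SO(r)$, and the local trivializations $(b,O)\mapsto F(b)O$ respect these isometries. Let $\Delta$ be the Laplacian along the orbits. On each orbit, let $\Gamma(F,F')$ be the Green's function of $1-\Delta$ if $r\ge3$, and $\|F-F'\|_F^{-2}$ if $r=2$. Off the diagonal, $\Gamma$ is smooth and positive and satisfies $\Delta\Gamma>0$. It tends to infinity at the diagonal.

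Let $\nu_b$ be the image of the uniform probability measure on the orbit $b$ under the nearest-point map to $\mathcal S_b$, in the Frobenius distance. Ties have measure zero. By dominated convergence, $\nu_b$ is weakly continuous in $b$. It gives positive mass to every point of $\mathcal S_b$. For $F\notin\mathcal S$ in the orbit $b$, set
$$u(F)=\int\Gamma(F,F')\,d\nu_b(F').$$
Off $\mathcal S$, the function $u$ and its derivatives along orbits are continuous, and $\Delta u>0$. If $F_j\to F\in\mathcal S_b$, then truncating $\Gamma$ at height $L$ gives $\liminf u(F_j)\ge L\,\nu_b(\{F\})$ for every $L$. Hence $u\to\infty$ at $\mathcal S$.

To obtain smoothness across orbits, take a locally finite partition of unity $(\theta_i)$ on the complement of $\mathcal S$, with compact supports in product charts. Mollifications of $\theta_iu$ converge uniformly, together with their first two derivatives along orbits. Choosing each mollification fine enough and summing gives a smooth $\tilde u$ with
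$$|\tilde u-u|<1,\qquad|\Delta\tilde u-\Delta u|<\Delta u .$$
Thus $\Delta\tilde u>0$, and $\tilde u\to\infty$ at $\mathcal S$.

**The gauge function.** Let $\psi(t)=e^{-1/t}$ for $t>0$ and $\psi(t)=0$ otherwise. Each function $\psi(k-\tilde u)$ vanishes near $\mathcal S$, so it extends smoothly to $\mathrm{St}(d,r)$. Choose $0<c_k\le2^{-k}$ with $c_k\|\psi(k-\tilde u)\|_{C^k}\le2^{-k}$, and put
$$h=\sum_{k\ge1}c_k\,\psi(k-\tilde u).$$
Then $h$ is smooth, takes values in $[0,1]$, and vanishes exactly on $\mathcal S$. All its derivatives vanish there too. This gives (H1) and (H3).

Off $\mathcal S$, we have $h=\varphi(\tilde u)$ for a smooth $\varphi$ with $\varphi'<0$. At a critical point of $h$ on an orbit, the gradient of $\tilde u$ along the orbit therefore vanishes, and
$$\Delta h=\varphi'(\tilde u)\,\Delta\tilde u<0 .$$
So the Hessian along the orbit has a negative eigenvalue, which is (H2). ∎
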